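# Last-iterate Convergence to Perfect Equilibria Can Be Impossible in Discounted Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Refinements of the *Nash equilibrium* (NE), such as the *extensive-form perfect equilibrium* (EFPE), require sensible play in the presence of mistakes. Bernasconi, Marchesi, and Trovò proposed an algorithm whose last iterate converges to an exact EFPE of a finite two-player zero-sum game. We show that no algorithm has this guarantee once the horizon is unbounded. We construct a single discounted zero-sum game with imperfect information, finitely many states, rational data, and three binary decisions per play, in which no computable sequence of strategies converges to a trembling-hand perfect equilibrium. Randomization does not help. A second game gives the same conclusion for minimax strategies that are not weakly dominated.

The result is sharp. In every finite-state discounted zero-sum game, one algorithm converges to a sequential equilibrium and another has only EFPEs as cluster points, although we do not claim that either is efficient. We also characterize the oracles that compute perfect equilibria in all such games. The regularize-and-perturb method can miss even a unique EFPE, whenever its inverse regularization weight is bounded by a prescribed computable function of the inverse tremble. Finally, in finite games with $N$ leaves, rules that are continuous in the payoffs need $\Theta(N)$ large jumps in the worst case to converge to a perfect equilibrium. The lower bound holds in matrix games, where eight jumps suffice for an NE.

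## 1 Introduction

Iterative algorithms are the main tool for solving large two-player zero-sum games with imperfect information. They produce a sequence of strategies, and ideally this sequence itself settles on a solution. This property is called *last-iterate convergence*.

The usual target is a *Nash equilibrium* (NE). An NE secures the value of the game, but it may waste the opportunities created by an opponent's mistakes. The *extensive-form perfect equilibrium* (EFPE) of Selten (1975) addresses this weakness. It is a limit of equilibria of games in which every action must receive a small probability, called a *tremble*.

Bernasconi, Marchesi, and Trovò (2022) gave a last-iterate algorithm for exact EFPEs of finite games. They use a regularization weight $1/\lambda$ and a tremble $\epsilon$. An EFPE is obtained by letting first $\lambda\to\infty$ and then $\epsilon\to0$. Their central step replaces these two limits by one, taken along $\lambda>\epsilon^{-d}$ for a large enough $d$.

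We ask how far this guarantee extends. A natural next class consists of discounted games with finitely many states, in which the players observe signals. Their trees are infinite, but truncation approximates all payoffs with exponentially small error. Approximate equilibria can therefore be computed to any accuracy, with or without trembles. One might expect that a slowly growing horizon and a suitable schedule would restore convergence to an EFPE.

We prove that *no algorithm* does so. There is one finite-state discounted game on which every algorithm fails, even if it is designed for that game and has no bound on its time per iteration (Theorem 1). The failure occurs on the path of play. At some opening decision of the first player, the iterates either swing forever between almost pure opposite choices, or stay away from the choice made by every perfect equilibrium. This holds for Selten's definition with arbitrary trembles. In a second game it holds for undominated minimax strategies, a notion that does not involve trembles.

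Both games let the first player bet on claims about computer programs. A minimax player cannot afford to back a false claim, since the opponent may refute it. A player who profits from mistakes must back the true ones. The opening move then reveals which of two infinite lists contains a true claim. This is enough to predict, and to contradict, the limit of any algorithm that tries to solve the game.

We complement the lower bound with matching positive results, which carry no efficiency guarantee. In all finite-state discounted zero-sum games, it is possible to converge to a sequential equilibrium, and to approach the *set* of EFPEs (Theorem 2). Hence the obstruction lies in requiring both perfection and convergence to a point. Two nested limits always suffice, and our game is a hardest one in terms of oracles (Theorem 3). The regularize-and-perturb method does not even approach the set in all games, if $\lambda$ is bounded by a prescribed computable function of $1/\epsilon$ (Theorem 4).

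These impossibility results need an infinite tree, so they do not contradict the guarantee for finite games. They do have a finite counterpart (Theorem 5). Among rules that depend continuously on the payoffs, the best worst-case number of large jumps on the way to a perfect equilibrium is linear in the number of leaves. For NEs of matrix games, it is constant.

## 2 Related Works

In finite zero-sum games, exact refinements can be computed by linear programming (Miltersen and Sørensen, 2010; Farina and Gatti, 2017; Farina et al., 2018). Ganzfried (2026) gives a polynomial-time algorithm for extensive-form proper equilibria. Iterative methods with fixed trembles are due to Farina et al. (2017) and Kroer et al. (2017). Bernasconi et al. (2022) and Ren et al. (2025) let the trembles decrease. Known failures of convergence to a point concern particular dynamics, such as fictitious play (Moon, 2026), rather than all algorithms.

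For infinite horizons, Fudenberg and Levine (1983) study equilibria through truncations, and Thuijsman et al. (1991) prove that discounted stochastic games have perfect equilibria. Threshold problems for discounted POMDPs are undecidable (Madani et al., 2003), and computable strategies in discounted repeated games may lack computable best responses (Nachbar and Zame, 1996). Such results exclude algorithms that halt with an answer. They do not exclude algorithms that converge to it.

The closest works concern computability in the limit. Wyeth et al. (2025) obtain limit-computable NEs of computable extensive-form games. Leike and Hutter (2015) show that a version of the agent AIXI is not limit computable, but its environment is only semicomputable. Le Roux and Pauly (2014) classify the difficulty of finding equilibria in infinite perfect-information games with discontinuous payoffs. Our games have finite descriptions and computable, continuous payoffs. We know of no earlier result that rules out convergence to a refinement in such games.

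Several of our tools are borrowed. Encoding Diophantine equations by weighted automata is classical (Salomaa and Soittola, 1978), and diagonalizing against a learner goes back to Putnam (1963). Our upper bounds combine the low basis theorem (Jockusch and Soare, 1972; Brattka, de Brecht, and Pauly, 2012) with the analysis of cluster points by Brattka, Gherardi, and Marcone (2012). Forcing repeated reversals through ever smaller perturbations is an idea used by Kelly and Mayo-Wilson (2010) in causal inference. Our main contribution is the construction of the games, in particular of one whose analysis is valid for all relative sizes of the trembles.

## 3 Preliminaries

We first describe the games and their solution concepts. Then we specify what counts as an algorithm.

### 3.1 Finite-state Games

A *finite-state game* has finitely many states, one of which is initial. Each state is terminal or belongs to player 1, player 2, or chance. A non-terminal state has finitely many outgoing transitions. These are the actions of its owner, and at chance states they have positive rational probabilities.

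Every transition carries a rational reward and one signal for each player. Players observe and remember only their own signals. These reveal their own actions, when they have to move, and which actions are available. Player 1 maximizes, and player 2 minimizes, the expected sum of rewards discounted by a rational $\gamma\in(0,1)$.

Unfolding the game gives a tree with perfect recall and countably many finite information sets (*infosets*). Let $\mathcal B$ be the set of behavioral profiles $\pi=(\pi_1,\pi_2)$. Convergence always means convergence of every coordinate, so $\mathcal B$ is compact. The payoff $u:\mathcal B\to\mathbb R$ is continuous and computable, since truncation at depth $H$ gives a rational polynomial with error $O(\gamma^H)$.

The *sequence form* of a strategy assigns to each sequence of the player's own actions the product of their probabilities. At an infoset where a player moves for the first time, behavioral and sequence-form probabilities coincide.

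### 3.2 Equilibrium Refinements

A *tremble vector* $\ell$ consists of numbers $\ell(I,a)>0$ with $\sum_a\ell(I,a)<1$ at every infoset $I$. An *$\ell$-equilibrium* is an NE of the game restricted by $\pi(a\mid I)\ge\ell(I,a)$. One exists by the minimax theorem, applied in sequence form.

**Definition 1.** A *perfect equilibrium* is a limit of $\ell^k$-equilibria, where $\ell^k\to0$ coordinatewise. An *$\epsilon$-EFPE* is an $\ell$-equilibrium with $\ell\equiv\epsilon$. An *EFPE* is a limit of $\epsilon_k$-EFPEs, where $\epsilon_k\to0$.

The first notion follows Selten, and the last follows Bernasconi et al. EFPEs exist by compactness, and each is perfect. We prove the main lower bound for the larger set and the upper bounds for the smaller one.

A strategy $\pi_1$ is *minimax* if it guarantees the value of the game. It is *weakly dominated* if another strategy does at least as well against every $\pi_2$, and better against some $\pi_2$. Undominated minimax strategies always exist (Appendix A).

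An *assessment* is a profile together with a belief over the nodes of each infoset. It is *consistent* if it is a limit of completely mixed profiles with their Bayesian beliefs. A *sequential equilibrium* (Kreps and Wilson, 1982) is a consistent assessment in which every continuation strategy is optimal given the beliefs. Its profile is an NE.

### 3.3 Algorithms and Oracles

An *algorithm* is a Turing machine that, given $t$ and a coordinate, returns that coordinate of its $t$-th iterate as a rational number in $[0,1]$. A *randomized algorithm* may also toss fair coins. Methods with computable real iterates are covered by rounding to precision $2^{-t}$. Methods that report averages are covered by treating the averages as iterates.

We write $\emptyset'$ for the halting problem, and $X'$ for the halting problem relative to an oracle $X$. An oracle is *PA over $\emptyset'$* if it computes a total $\{0,1\}$-valued extension of every $\{0,1\}$-valued partial function computable from $\emptyset'$. The oracle $\emptyset''$ has this property, while $\emptyset'$ does not. See Soare (2016) for background.

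## 4 Games in Which No Algorithm Converges

We first show how finitely many states can generate polynomial payoffs. We then build two games in which refinements determine certain opening moves, and we diagonalize against all algorithms. The discount factor $\gamma$ is arbitrary but fixed. Proofs are given in the appendices.

### 4.1 Dealing Numbers and Checking Claims

Chance *deals a number* by tossing a fair coin until tails appears, showing every toss to both players. The number dealt is the count of heads. The state cannot store this number, but the players remember it. A hidden finite memory can still make expected payoffs depend on it polynomially.

**Lemma 1.** *Let $\mathcal F$ be a finite set of integer polynomials in $m$ variables. Chance can maintain a hidden finite memory while dealing $\nu=(\nu_1,\dots,\nu_m)$, so that the following holds. For each $f\in\mathcal F$, some function of the final memory, with rational values in $[-1,1]$, has conditional expectation $\rho(\nu)f(\nu)$ given $\nu$. The factor $\rho(\nu)$ is positive and does not depend on $f$.*

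The players never see this memory. When computing expected payoffs, we may therefore treat $\rho(\nu)f(\nu)\in[-1,1]$ as an available reward.

Enumerate all programs that print a finite or infinite sequence of bits. For $e,i\in\mathbb N$ and $c\in\{0,1\}$, the *claim* $(e,c,i)$ is the following statement:

> Program $e$, run on input $e$, does not print the bit $c$ at any position $t\ge i$.

False claims can be computably enumerated. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), every computably enumerable set is the projection of the set of natural zeros of an integer polynomial. So there is an integer polynomial $P$ such that $(e,c,i)$ is false exactly when $P(e,c,i,n)=0$ for some tuple $n$ of natural numbers.

Apply Lemma 1 to the two polynomials $1-2P(e,c,i,n)^2$ with $c\in\{0,1\}$. Suppressing $e$ in the notation, we obtain rewards
$$\xi_{c,i,n}:=\rho(e,i,n)\bigl(1-2P(e,c,i,n)^2\bigr)\in[-1,1]\setminus\{0\}.$$
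They satisfy
$$\text{the claim }(e,c,i)\text{ is true}\iff \xi_{c,i,n}<0\ \text{ for all }n. \tag{1}$$

**Definition 2.** The number $e$ *forces* $c$ if program $e$, on input $e$, prints infinitely many bits and only finitely many of them equal $c$.

If $e$ forces $c$, then all claims $(e,1-c,i)$ are false, and some claim $(e,c,i^\star)$ is true.

### 4.2 How to Force an Opening Move

The game $\Gamma_U$ is played as follows. Every choice is a bit.

1. Chance deals $e$.
2. Player 2 secretly chooses $a$. We think of $a=1$ as a mistake.
3. Player 1 publicly chooses $c$. Call this infoset $I_e$.
4. Chance deals $i$. Player 1 secretly chooses $b$, where $b=1$ means backing the claim $(e,c,i)$.
5. Chance deals $n$. Player 2 chooses $r$, where $r=1$ means challenging the claim.

The only reward is paid at the end. It equals $b$ if $a=1$, and $-br\,\xi_{c,i,n}$ if $a=0$.

Backing a false claim is exploitable. Backing a true one is safe, and it wins against a mistake. This determines the opening move whenever only one side has a true claim.

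**Lemma 2.** *If $e$ forces $c$, then every undominated minimax strategy of player 1 in $\Gamma_U$ plays $c$ at $I_e$ with probability one.*

### 4.3 Handling Arbitrary Trembles

The argument for $\Gamma_U$ does not apply to perfect equilibria. There, the choice at $I_e$ also depends on later trembles, which may be far more likely than the mistake. We remove this dependence by separating the opening move from the bet.

The game $\Gamma_P$ is played as follows.

1. Chance deals $e$.
2. Player 2 secretly chooses $a$.
3. A fair coin, seen only by player 1, makes him a *voter* or a *bettor*. A voter secretly chooses $v$. Call this infoset $I_e$.
4. Chance publicly draws a fair bit $c$ and deals $i$. A bettor secretly chooses $b$.
5. Chance deals $n$. Player 2 chooses $r$.

An idle step replaces the move of the absent role, so player 2 learns nothing about the role. The final reward is:

| | $a=0$ | $a=1$ |
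|---|---|---|
| voter | $0$ | $r\cdot\mathbf 1[v=c]$ |
| bettor | $-br\,\xi_{c,i,n}$ | $(2-r)\,b$ |

As the trembles vanish, the bettor backs exactly the true claims. After a mistake, player 2 prefers $r=1$ when the bettor is more likely to back the claim than the voter is to choose $c$. This pulls the voter toward a side that has a true claim. All of the voter's payoffs carry the same factor, the probability of the mistake, so its size relative to the other trembles is irrelevant.

**Lemma 3.** *If $e$ forces $c$, then every perfect equilibrium of $\Gamma_P$ plays $c$ at $I_e$ with probability one.*

### 4.4 The Impossibility Theorem

Both games have finitely many states and end after a finite expected number of steps. Each $I_e$ is reached with positive probability under every profile, and player 1 moves there for the first time.

Call a strategy of player 1 *refined* if it is an undominated minimax strategy (in $\Gamma_U$), or part of a perfect equilibrium (in $\Gamma_P$). Given an algorithm, let $p_t(e)$ be the probability that its $t$-th iterate assigns to action 1 at $I_e$.

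**Theorem 1.** *Consider either $\Gamma_U$ or $\Gamma_P$. For every algorithm and every rational $\theta\in(0,1/2)$, there is an $e$ for which one of the following holds.*

1. *$p_t(e)<\theta$ for infinitely many $t$, and $p_t(e)>1-\theta$ for infinitely many $t$.*
2. *All refined strategies play the same action $c$ at $I_e$ with probability one, and $|p_t(e)-c|\ge\theta$ for all large $t$.*

*In particular, no algorithm converges to a refined strategy, in behavioral or in sequence form. A randomized algorithm does so with probability zero.*

The number $e$ is the index of a program that simulates the algorithm and keeps printing the action that it currently favors at $I_e$. If this output stabilizes, refined strategies choose the other action.

## 5 What Can Still Be Achieved

We now show that Theorem 1 fails if either perfection or convergence to a point is suitably relaxed. We then return to the regularize-and-perturb method.

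### 5.1 Matching Upper Bounds

A violation of the conditions for a sequential equilibrium can be detected from finitely many coordinates at finite precision. The same is true for $\epsilon$-EFPEs with a fixed $\epsilon$. This gives the following result.

**Theorem 2.** *There are two algorithms that take a finite-state game as input and have the following guarantees.*

1. *The iterates of the first converge to a sequential equilibrium.*
2. *Every cluster point of the iterates of the second is an EFPE. In particular, they converge whenever the EFPE is unique.*

On $\Gamma_P$, the second algorithm must oscillate as in the first case of Theorem 1. The next result identifies exactly what is needed to compute a single equilibrium.

**Theorem 3.** *For an oracle $Y$, the following are equivalent.*

1. *$Y$ computes a perfect equilibrium of $\Gamma_P$.*
2. *$Y$ computes an EFPE of every finite-state game.*
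3. *$Y$ is PA over $\emptyset'$.*

*Moreover, every finite-state game has an EFPE of the form $\lim_{s}\lim_{t}\pi_{s,t}$, for a computable array of profiles $\pi_{s,t}$.*

Thus two nested limits are sufficient in every finite-state game, and necessary in $\Gamma_P$.

### 5.2 The Failure of Computable Schedules

The regularized-perturbed game of Bernasconi et al. extends directly to infinite trees. Choose weights $\alpha_I>0$ with $\sum_I\alpha_I<\infty$, and define
$$d_j^\epsilon(\pi_j):=\sum_{I\text{ of player }j}\alpha_I\,x_I\sum_a\bigl(\pi(a\mid I)-\epsilon\bigr)\log\bigl(\pi(a\mid I)-\epsilon\bigr).$$
Here $x_I$ is the product of the probabilities of the player's own actions leading to $I$. Let $\pi^\star_{\lambda,\epsilon}$ be an equilibrium for the payoff $u-d_1^\epsilon/\lambda+d_2^\epsilon/\lambda$, with all probabilities restricted to be at least $\epsilon$. It exists because this payoff is continuous and concave-convex in sequence form.

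The regularizers are bounded, so every cluster point as $\lambda\to\infty$ is still an $\epsilon$-EFPE. However, no computable function bounds the required growth of $\lambda$ in all games.

**Theorem 4.** *For every computable $\Lambda:\mathbb N\to\mathbb N$, there is a finite-state game with a unique EFPE and the following property. For all positive summable weights, and all sequences with $\epsilon_k\to0$ and $0<\lambda_k\le\Lambda(\lceil1/\epsilon_k\rceil)$ for large $k$, no subsequence of $\pi^\star_{\lambda_k,\epsilon_k}$ converges to the EFPE, in behavioral or in sequence form.*

With $\Lambda(n)=2^n$, one game defeats $\lambda=\epsilon^{-d}$ for every $d$. The second algorithm of Theorem 2 converges on that game.

## 6 Finite Games

Fix a finite game tree with $N$ leaves, and let its payoff vector $U$ range over $[-1,1]^N$. A *continuous rule* assigns to each $U$ a possibly random sequence $z_0,z_1,\dots$ of sequence-form profiles. For each $T$, the law of $(z_0,\dots,z_T)$ must be weakly continuous in $U$. No computability is assumed.

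The algorithm of Bernasconi et al., with parameters and initial point independent of $U$, is a continuous rule. So is any method that sees the payoffs only through a bounded number of unbiased $\pm1$ samples per iteration.

A sequence *makes $J$ jumps* if there are times $t_0<\dots<t_J$ with $\|z_{t_j}-z_{t_{j-1}}\|_\infty\ge1/2$ for $j=1,\dots,J$.

**Theorem 5.**

1. *Suppose that, on every $n\times2$ matrix game, the distance of a continuous rule from the set of perfect equilibria tends to zero in probability. Then, on some such game, the rule makes $n-1=N/2-1$ jumps with probability at least $0.99$.*
2. *For every tree with $N$ leaves, some deterministic continuous rule converges to an EFPE for all $U$ and makes at most $2N$ jumps.*
3. *For matrix games of any size, some deterministic continuous rule converges to an NE for all $U$ and makes at most $8$ jumps.*

The lower bound only requires approaching the set of perfect equilibria. Its mechanism is that of Section 4: the best way to exploit a mistake must be abandoned as soon as it turns out to be slightly unsafe.

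## Appendix Index

- Appendix A proves Lemmas 1–3 and Theorem 1.
- Appendix B proves Theorems 2–4.
- Appendix C proves Theorem 5.

## A Proofs Omitted from Section 4

We first check that undominated minimax strategies exist. Let $\pi_1$ maximize the payoff against the uniform behavioral strategy, over the compact set of minimax strategies. A strategy that weakly dominates $\pi_1$ is also minimax. It is strictly better against some pure strategy and hence, by continuity, against a nonempty open set of pure strategies. The uniform strategy induces a product measure that gives this set positive probability. This contradicts the choice of $\pi_1$.

**Proof of Lemma 1.** Let $D\ge1$ bound the degrees. The memory has $D$ registers $R_1,\dots,R_D$ with values in $\{0,1,\dots,m,\bot\}$, all initially $0$. At every head in the dealing of $\nu_j$, each register is independently *hit* with probability $1/2$. A hit changes the content $0$ to $j$, and any other content to $\bot$.

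Put $L=\nu_1+\dots+\nu_m$ and $\nu_0=1$. A register ends at $0$ exactly when it is never hit. It ends at $j\ge1$ exactly when it is hit once, and that hit occurs during the dealing of $\nu_j$. Given $\nu$, the registers are therefore independent, with
$$\Pr[R_d=j\mid\nu]=2^{-L}\nu_j\qquad(0\le j\le m).$$

Write each $f\in\mathcal F$ as
$$f(\nu)=\sum_{j_1,\dots,j_D=0}^m f_{j_1\dots j_D}\,\nu_{j_1}\cdots\nu_{j_D}$$
with integer coefficients. Let the integer $M\ge1$ bound the absolute values of all these coefficients. Pay $0$ if some register holds $\bot$, and $f_{R_1\dots R_D}/M$ otherwise. The conditional expectation is $2^{-DL}f(\nu)/M$. ∎

**Payoff formulas.** In both games the state stores the current step, the registers, and a bounded number of bits. A play with numbers $(e,i,n)$ has length $e+i+|n|$ plus a constant, where $|n|$ is the sum of the entries of $n$. These numbers have probability proportional to $2^{-(e+i+|n|)}$.

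Put $w_{i,n}:=(\gamma/2)^{i+|n|}$, a summable family. Then $u=\sum_e\kappa_eu_e$, with positive summable $\kappa_e$ and with $u_e$ given below. Since $e$ is public, different $u_e$ depend on disjoint sets of probabilities.

Fix $e$. We use the letters $a,b,r$ also for the probabilities that the corresponding bits equal 1. Let $g_c$ be the probability of action $c$ at $I_e$. For player 2's last move, write $r_{c,i,n}$ after $a=0$ and $q_{c,i,n}$ after $a=1$. In $\Gamma_U$,
$$u_e=\sum_{c,i,n}w_{i,n}\;g_c\,b_{c,i}\bigl[a-(1-a)\,r_{c,i,n}\,\xi_{c,i,n}\bigr]. \tag{2}$$
In $\Gamma_P$, adding the contributions of the two equally likely roles gives
$$u_e=\sum_{c,i,n}w_{i,n}\Bigl[a\bigl(2b_{c,i}+q_{c,i,n}(g_c-b_{c,i})\bigr)-(1-a)\,b_{c,i}\,r_{c,i,n}\,\xi_{c,i,n}\Bigr]. \tag{3}$$

**Proof of Lemma 2.** Player 1 guarantees $0$ by never backing a claim. Let player 2 use $a=0$ and $r_{c,i,n}=\mathbf 1[\xi_{c,i,n}>0]$ for every $e$. Then every term of (2) is nonpositive, so a minimax strategy makes all of them zero. By (1), it satisfies $g_cb_{c,i}=0$ for every false claim $(e,c,i)$.

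Now let $e$ force $c$, and suppose that a minimax strategy has $g_c<1$. All claims on side $1-c$ are false, so that side contributes zero to (2) against every opponent. Choose a true claim $(e,c,i^\star)$. Modify the strategy, for this $e$ only, by setting
$$g'_c=1,\qquad b'_{c,i^\star}=1,\qquad b'_{c,i}=g_cb_{c,i}\quad(i\ne i^\star).$$
Against any strategy of player 2, $u_e$ changes by
$$(1-g_cb_{c,i^\star})\sum_n w_{i^\star,n}\bigl[a-(1-a)\,r_{c,i^\star,n}\,\xi_{c,i^\star,n}\bigr].$$
By (1), this is nonnegative, and it is positive when $a>0$. So the original strategy is weakly dominated. ∎

**Proof of Lemma 3.** Let the $\ell^k$-equilibria $\pi^k$ converge to $\pi$, with $\ell^k\to0$. A superscript $k$ marks the probabilities of $\pi^k$, which all lie in $(0,1)$.

The payoff is affine in each probability. If the derivative in one of them is nonzero at $\pi^k$, that probability lies at the endpoint of its allowed interval that its owner prefers. For each fixed infoset, these endpoints tend to $0$ and $1$. Steps 1–3 apply to both sides $c$.

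*Step 1: the mistake.* By (3) and $|\xi|\le1$, the derivative in $a$ is at least
$$\sum_{c,i,n}w_{i,n}\,b^k_{c,i}\bigl(2-q^k_{c,i,n}-r^k_{c,i,n}\bigr)>0.$$
Player 2 minimizes, so $a^k\to0$.

*Step 2: the challenges.* The derivative in $r_{c,i,n}$ is $-w_{i,n}(1-a^k)b^k_{c,i}\,\xi_{c,i,n}$. Its sign is opposite to that of $\xi_{c,i,n}$. Hence $r^k_{c,i,n}\to\mathbf 1[\xi_{c,i,n}>0]$.

*Step 3: the bets.* The derivative in $b_{c,i}$ is
$$\sum_n w_{i,n}\bigl[a^k(2-q^k_{c,i,n})-(1-a^k)\,r^k_{c,i,n}\,\xi_{c,i,n}\bigr].$$
If the claim $(e,c,i)$ is true, this is positive for every $k$, so $b^k_{c,i}\to1$. If the claim is false, Steps 1 and 2 and dominated convergence show that it tends to $-\sum_nw_{i,n}\max\{\xi_{c,i,n},0\}<0$. In that case $b^k_{c,i}\to0$.

*Step 4: the vote.* Let $e$ force $c$, and let $(e,c,i^\star)$ be true. Suppose that the limit has $g_{1-c}>0$. For either side $c'$, the derivative in $q_{c',i,n}$ has the sign of $g^k_{c'}-b^k_{c',i}$. By Step 3,
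$$g^k_{1-c}-b^k_{1-c,i}\to g_{1-c}>0\quad\text{for every }i,\qquad g^k_c-b^k_{c,i^\star}\to g_c-1<0.$$
Hence $q^k_{1-c,i,n}\to0$ for all $i,n$, and $q^k_{c,i^\star,n}\to1$ for all $n$.

Moving probability from $1-c$ to $c$ at $I_e$ changes $u_e$ at the rate
$$a^k\sum_{i,n}w_{i,n}\bigl(q^k_{c,i,n}-q^k_{1-c,i,n}\bigr).$$
By dominated convergence, the lower limit of the sum is at least $\sum_nw_{i^\star,n}>0$. Since $a^k>0$, the rate is positive for all large $k$. So $g^k_{1-c}\to0$, a contradiction. ∎

The proof of Theorem 1 needs one more lemma.

**Lemma 4.** *Let $p_t(e)$ be a computable array of rationals in $[0,1]$, and let $\theta\in(0,1/2)$ be rational. There is an $e$ such that either each of $p_t(e)<\theta$ and $p_t(e)>1-\theta$ holds infinitely often, or $e$ forces some $c$ and $|p_t(e)-c|\ge\theta$ for all large $t$.*

**Proof.** Consider the program that, on input $x$, sets $s_{-1}=0$ and prints, for $t=0,1,\dots$,
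$$s_t=\begin{cases}0&\text{if }p_t(x)<\theta,\\ 1&\text{if }p_t(x)>1-\theta,\\ s_{t-1}&\text{otherwise.}\end{cases}$$
Let $e$ be its index, and run it on input $e$. If $s_t$ changes infinitely often, the first alternative holds. Otherwise $s_t=1-c$ for some $c$ and all large $t$, so $e$ forces $c$. For these $t$ we have $|p_t(e)-c|\ge\theta$, since otherwise $s_t$ would equal $c$. ∎

**Proof of Theorem 1.** The deterministic statement follows from Lemmas 2, 3, and 4. It covers the sequence form because $I_e$ is a first move.

For a randomized algorithm, let $S$ be the following Borel event: all $p_t(e)$ are defined, $\lim_tp_t(e)$ exists for every $e$, and this limit equals $c$ whenever $e$ forces $c$. Convergence to a refined strategy implies $S$.

Suppose that $\Pr[S]>0$. By the Lebesgue density theorem, $S$ has conditional probability above $0.99$ given some finite prefix of coin tosses. Building this prefix into the algorithm, we may assume that $\Pr[S]>0.99$.

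Given $t$ and $e$, enumerate halting computations of $p_t(e)$ until they cover an event $F_{t,e}$ of probability at least $0.99$. This search terminates. Define the computable rational array
$$\bar p_t(e):=\mathbb E\bigl[p_t(e)\mathbf 1_{F_{t,e}}\bigr].$$
The events $F_{t,e}$ and $S$ differ by probability at most $0.02$. So $\bar p_t(e)$ is within $0.02$ of $\mathbb E[p_t(e)\mathbf 1_S]$. The latter converges for every $e$, by dominated convergence. Its limit is within $0.01$ of $c$ whenever $e$ forces $c$. Hence both alternatives of Lemma 4 fail for every $e$, for the array $\bar p$ and $\theta=1/3$. This is a contradiction. ∎

## B Proofs Omitted from Section 5

### B.1 Upper Bounds

A subset of $\{0,1\}^{\mathbb N}$ is *effectively closed* if its complement is the union of a computably enumerable family of cylinders. We use three known facts. In each, the resulting program can be computed from the given one.

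- **Low basis theorem** (Jockusch and Soare, 1972; uniform version by Brattka, de Brecht, and Pauly, 2012). Every nonempty effectively closed set has a member $X$ such that $X'$ is computable from $\emptyset'$.
- **Limit lemma** (see Soare, 2016). A bit sequence is computable from $X'$ if and only if it is the pointwise limit of an $X$-computable sequence of bit sequences.
- **Post's theorem** (see Soare, 2016). If the complement of a set $T$ is enumerable with oracle $\emptyset'$, there is a decidable relation $R$ such that $\tau\in T$ exactly when $R(\tau,j)$ holds for infinitely many $j$.

Fix a computable continuous surjection $\phi:\{0,1\}^{\mathbb N}\to\mathcal B$ as follows. Split the bits into binary expansions of numbers in $[0,1]$. At each infoset, use these numbers as the successive fractions of the remaining probability given to the actions, with the last action receiving the rest. Eventually zero sequences give rational profiles. Assessments are coded in the same way.

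Payoffs are continuous. A profitable deviation, if one exists, can therefore be found among the rational strategies that are uniform at all but finitely many infosets. This remains true under a rational lower bound $\epsilon$ on probabilities. We call these countably many deviations *simple*.

**Lemma 5.** *Every finite-state game has a nonempty prefix-closed set $T$ of binary strings with the following properties.*

1. *Every string in $T$ has a one-bit extension in $T$.*
2. *The map $\phi$ sends every infinite path of $T$ to an EFPE.*
3. *The complement of $T$ is enumerable with oracle $\emptyset'$, by a program computable from the game.*

**Proof.** Take a rational $\epsilon_0>0$ small enough to be a valid tremble, and let $\epsilon_k=2^{-k}\epsilon_0$. View one bit sequence $X$ as a sequence $(X_k)_k$ of bit sequences. Let $\mathcal C$ consist of those $X$ for which every $\phi(X_k)$ is an $\epsilon_k$-EFPE. This set is nonempty.

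A sequence lies outside $\mathcal C$ exactly when, for some $k$, a probability is below $\epsilon_k$ or a feasible simple deviation is strictly profitable. These are strict inequalities between computable continuous functions. So $\mathcal C$ is effectively closed. Choose $X\in\mathcal C$ by the low basis theorem.

Let $T$ consist of the strings that are prefixes of infinitely many $X_k$. Property 1 follows from the pigeonhole principle. Every path of $T$ is the limit of a subsequence of $(X_k)$, which gives property 2.

Finally, $\tau\notin T$ exactly when there is a $j$ such that no $X_k$ with $k\ge j$ extends $\tau$. For fixed $j$ and $\tau$, this condition is decidable from $X'$, and hence from $\emptyset'$. This gives property 3. ∎

**Proof of Theorem 2.** *Part 1.* Sequential equilibria exist. In an $\epsilon$-EFPE every infoset is reached, so every continuation is optimal among the restricted ones under the Bayesian beliefs. By continuity, any cluster point of these assessments as $\epsilon\to0$ is a sequential equilibrium.

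The codes of sequential equilibria form an effectively closed set. A failure of optimality is witnessed by an infoset and a simple deviation. An assessment is inconsistent exactly when it lies in an open rational box, constraining finitely many coordinates, that contains no completely mixed profile with its Bayesian beliefs. Each such belief is a rational function of finitely many probabilities. Whether a box has this property is thus a first-order sentence over the reals, which is decidable by Tarski's theorem.

By the low basis theorem, some code of a sequential equilibrium is computable from $\emptyset'$. By the limit lemma, it is the limit of a computable sequence of codes, which we may truncate to be eventually zero. Decoding them gives the iterates.

*Part 2.* Take $T$ from Lemma 5 and $R$ from Post's theorem. At iteration $t$, search for a string $\tau_t$ of length $t$ such that each of its prefixes $\sigma$ satisfies $R(\sigma,j)$ for at least $t$ values of $j$. The search terminates, because $T$ contains a string of length $t$. Output $\phi(\tau_t000\dots)$.

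A string outside $T$ satisfies $R$ for only finitely many $j$. It is therefore a prefix of only finitely many $\tau_t$. So all cluster points of the codes are paths of $T$. By compactness and continuity of $\phi$, all cluster points of the iterates are EFPEs. ∎

**Proof of Theorem 3.** Statement 2 implies statement 1, since EFPEs are perfect.

*Statement 1 implies statement 3.* Let $\psi$ be a $\{0,1\}$-valued partial function computed with oracle $\emptyset'$. Run its program on $x$ for $t$ steps, answering each oracle query according to whether the queried machine halts within $t$ steps. Let $h(x,t)$ be the output if it is a bit, and $0$ otherwise.

If $\psi(x)$ is defined, its computation makes finitely many queries. Hence $h(x,t)=\psi(x)$ for all large $t$. Compute an index $e(x)$ of a program that ignores its input and prints $1-h(x,0),1-h(x,1),\dots$. Whenever $\psi(x)$ is defined, $e(x)$ forces $\psi(x)$.

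Using $Y$, approximate within $1/4$ the probability of action 1 at $I_{e(x)}$, and round it to a bit. By Lemma 3, this defines a total extension of $\psi$.

*Statement 3 implies statement 2.* Take $T$ from Lemma 5. Given $\tau$, enumerate the complement of $T$ with oracle $\emptyset'$ until one of the two children $\tau j$ appears, and set $\psi(\tau)=1-j$. If neither appears, leave $\psi(\tau)$ undefined.

Let $\bar\psi$ be a total extension computed by $Y$. If $\tau\in T$, then its child $\tau\bar\psi(\tau)$ lies in $T$. Indeed, either both children lie in $T$, or exactly one does and $\psi$ selects it. So $Y$ computes a path of $T$, and hence an EFPE.

For the last assertion, $\emptyset''$ decides $T$ and thus computes a path. Applying the limit lemma twice writes its $j$-th bit as $\lim_s\lim_t y(j,s,t)$, for a computable bit array $y$. Take $\pi_{s,t}=\phi\bigl(y(0,s,t)\dots y(t,s,t)000\dots\bigr)$. ∎

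### B.2 Schedules

**Proof of Theorem 4.** We may assume that $\Lambda$ is nondecreasing. Choose an integer polynomial $Q$ such that $Q(i,j,n)=0$ has a solution $n$ in natural numbers exactly when $j\ge\Lambda(2i)$. For $\nu=(i,j,n)$, Lemma 1 provides the rewards
$$\zeta_\nu(a):=\rho(\nu)\bigl(ia-1-iQ(\nu)^2\bigr),\qquad a\in\{0,1\}.$$
The formula is affine in $a$, so it also gives the expected reward when $a$ is a probability. We have $|\zeta_\nu|\le1$ on $[0,1]$, so its slope lies in $[0,2]$. Moreover $\zeta_\nu(0)<0$, and
$$\zeta_\nu(a)>0\iff Q(\nu)=0\ \text{ and }\ ia>1. \tag{4}$$

*The game.* Player 2 secretly chooses $a$. Player 1 chooses whether to *wait*. Chance then deals $\nu$. Player 1 picks a sign $s\in\{-1,1\}$, after the dealing if he waits and before it otherwise. Idle steps make the two branches equally long. The final reward is $3a+s\,\zeta_\nu(a)$.

Let $\omega_\nu$ be the probability of $\nu$ times the discount applied to the final reward, and let $W=\sum_\nu\omega_\nu\le1$. Put
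$$Z^\pm(a):=\sum_\nu\omega_\nu\max\{\pm\zeta_\nu(a),0\}.$$
Whatever player 1 does, $\partial u/\partial a\ge3W-2W=W$. If the signs are chosen optimally subject to trembles $\epsilon<1/4$, the advantage of waiting is
$$(1-2\epsilon)\Bigl(\sum_\nu\omega_\nu|\zeta_\nu(a)|-\Bigl|\sum_\nu\omega_\nu\zeta_\nu(a)\Bigr|\Bigr)=2(1-2\epsilon)\min\{Z^+(a),Z^-(a)\}. \tag{5}$$

*The EFPE is unique.* Every $\epsilon$-EFPE has $a=\epsilon$. By (4) we have $Z^+(\epsilon)>0$, and the terms with $i=0$ give $Z^-(\epsilon)>0$. So player 1 waits with probability $1-\epsilon$. As $\epsilon\to0$, each $\zeta_\nu(\epsilon)$ is eventually negative, and so is their weighted sum. The only EFPE therefore has $a=0$, waits with probability one, and chooses $s=-1$ everywhere.

*The regularized equilibria.* Let $\epsilon<1/4$ and $0<\lambda\le\Lambda(\lceil1/\epsilon\rceil)$, and consider $\pi^\star_{\lambda,\epsilon}$. Let $\alpha$ be the weight of player 2's only infoset. Her first-order condition gives
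$$\log\frac{a-\epsilon}{1-a-\epsilon}\le-\frac{\lambda W}{\alpha},\qquad\text{so}\qquad a-\epsilon\le\frac{\alpha}{\lambda W}.$$
We bound $Z^+(a)$ in two cases.

- If $a>2\epsilon$, then $a\le2\alpha/(\lambda W)$. The slope bound and $\zeta_\nu(0)<0$ give $Z^+(a)\le2a\le4\alpha/(\lambda W)$.
- If $a\le2\epsilon$, then by (4) every positive term has $2i>1/\epsilon$ and $j\ge\Lambda(2i)\ge\lambda$. Hence $Z^+(a)\le\Pr[j\ge\lambda]\le2^{-\lambda}\le1/\lambda$.

In both cases, $\lambda Z^+(a)\le C:=\max\{1,4\alpha/W\}$.

Let $V_1$ and $V_0$ be player 1's optimal regularized continuation values after waiting and after not waiting. The local regularizer at a binary infoset takes values in $[-1,0]$. So each of these values exceeds its unregularized counterpart by an amount in $[0,A/\lambda]$, where $A=\sum_I\alpha_I$. By (5), $\lambda(V_1-V_0)\le2C+A$.

Let $h$ be the probability of waiting, and let $\alpha'$ be the weight of that infoset. The first-order condition is
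$$\log\frac{h-\epsilon}{1-h-\epsilon}=\frac{\lambda(V_1-V_0)}{\alpha'}\le B:=\frac{2C+A}{\alpha'}.$$
Therefore $1-h\ge(1-2\epsilon)/(1+e^B)$, where $B$ does not depend on $\lambda$ or $\epsilon$. The probability of this first move stays bounded away from its value $1$ in the EFPE. ∎

## C Proofs Omitted from Section 6

**Proof of Theorem 5.** *Part 1.* For $s\in[0,1]^n$, consider the matrix whose $i$-th row is $(-s_i,\ 1/i)$. Its second column is strictly dominated for the minimizer. In a perturbed equilibrium, that column therefore receives only its tremble $y>0$. Row $i$ earns $-(1-y)s_i+y/i$.

Say that $s$ has *type $j$* if $s_1,\dots,s_{j-1}>0$ and $s_j=\dots=s_n=0$. In that case, row $j$ is the unique best response for all small $y$. So it is played with probability one in every perfect equilibrium.

We show by induction on $j\le n$ that there are an $s$ of type $j$ and times $t_1<\dots<t_j$ such that
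$$\Pr\bigl[z_{t_i}\text{ gives row }i\text{ probability greater than }3/4\text{, for all }i\le j\bigr]>0.99. \tag{6}$$
For $j=1$, take $s=0$ and a large $t_1$.

Suppose that (6) holds for some $j<n$. Its event is open and involves finitely many iterates. By weak continuity, its probability is lower semicontinuous in $s$. So (6) remains true when $s_j$ is raised to a small positive number. The new game has type $j+1$, and the probability that $z_t$ assigns to row $j+1$ tends to one in probability. A large enough $t_{j+1}$ completes the induction.

For $j=n$, the event in (6) implies $n-1$ jumps.

*Part 2.* We use two standard facts (van den Dries, 1998). A semialgebraic correspondence with nonempty values has a semialgebraic selection. Also, for a semialgebraic function on a nonempty set, the closure of the set of discontinuities is semialgebraic and has smaller dimension than the domain.

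The EFPE correspondence is first-order definable over the reals, so it has a semialgebraic selection $\sigma(U)$ in sequence form. Let $F_0=[-1,1]^N$, and let $F_{j+1}$ be the closure of the set of discontinuities of $\sigma|_{F_j}$. The last nonempty set $F_J$ has $J\le N$.

The set $F_j\setminus F_{j+1}$ is closed in $F_0\setminus F_{j+1}$, and the restriction of $\sigma$ to it is continuous. Tietze's theorem, followed by projection onto the polytope of profiles, extends this restriction to a continuous map $\sigma_j$ on $F_0\setminus F_{j+1}$.

Set $z^J_t=\sigma_J$ for all $t$. For $j<J$, define
$$z^j_t=(1-\chi_t)\,z^{j+1}_t+\chi_t\,\sigma_j,\qquad \chi_t=\min\{1,\ t\cdot\operatorname{dist}(U,F_{j+1})\}.$$
This is well defined and continuous on $F_0$, because $\sigma_j$ is bounded and $\chi_t$ vanishes on $F_{j+1}$. By downward induction, for each $U\in F_j$ we have $z^j_t=\sigma(U)$ for all large $t$.

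Moreover,
$$z^j_{t+1}-z^j_t=(1-\chi_{t+1})\bigl(z^{j+1}_{t+1}-z^{j+1}_t\bigr)+(\chi_{t+1}-\chi_t)\bigl(\sigma_j-z^{j+1}_t\bigr).$$
The numbers $\chi_t\in[0,1]$ are nondecreasing, and the polytope has $\ell_\infty$-diameter at most one. So each level adds at most one to the total $\ell_\infty$-length of the sequence. The rule $z^0_t$ has length at most $N$, and it makes at most $2N$ jumps.

*Part 3.* Let $C_t$ be the set of pairs of mixed strategies $(x,y)$ with
$$\max_{x'}x'^\top Uy-\min_{y'}x^\top Uy'\le\frac1{t+1}.$$
These sets are convex, compact, and nested, and their intersection is the set of NEs. Every NE satisfies the constraint strictly, so $C_t$ varies continuously with $U$. Its point $z_t$ of least Euclidean norm is therefore continuous in $U$.

For $t'>t$, the projection inequality gives
$$\|z_{t'}-z_t\|_2^2\le\|z_{t'}\|_2^2-\|z_t\|_2^2.$$
Since $\|z_t\|_2^2\le2$, the sequence is Cauchy, and its limit is an NE. Each jump raises the squared norm by at least $1/4$, so there are at most eight jumps. ∎
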